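\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}

\title{Limits of Defectivity-Free Bounds on the Number of Distinct Eigenvalues of a Matrix After Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Wu bounded the numbers of distinct eigenvalues and of distinct singular values of a low-rank update $A+B$. The first bound involves the defectivity of $A$, while the second does not. We study how far the defectivity can be replaced by counts of singular values. Suppose that $A-zI$ has at most $s$ distinct singular values for each $z$ in a finite set $Z$ fixed in advance. Let $\gamma$ be the largest ratio of the number of points of $Z$ on an algebraic curve to the degree of the curve. For $s\geq126\gamma$, we construct such matrices $A$ that have a single eigenvalue, and rank-one updates of them with arbitrarily many distinct eigenvalues. For $s<\gamma$, we prove a bound that involves neither the defectivity nor the order of $A$. Consequently, a grid with a constant times $s^2$ shifts can fail to give any bound, although $s+1$ collinear shifts always give one. With $s-1$ collinear shifts, $A$ can still be similar to one Jordan block of arbitrarily large order, for which the eigenvalue bound of Wang and Wu is attained.
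\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}
\markboth{\sc Limits of Defectivity-Free Bounds}{\sc Limits of Defectivity-Free Bounds}

\section{Introduction}
\setcounter{equation}{0}

The number of distinct eigenvalues of a low-rank updated matrix arises in the analysis of Krylov subspace methods. Farrell \cite{Farrell} bounded this number for arbitrary matrices and updates, and his estimate was sharpened by Xu \cite{Xu} and by Wang and Wu \cite{WW}. Further refinements are due to Moon and Park \cite{MP} and to Baraga\~na \cite{Bar}. These results all require information on the Jordan structure of the matrix being updated.

We first fix the notation. For $M\in\mathbb{C}^{n\times n}$, the sets of distinct eigenvalues and of distinct singular values are written $\Lambda(M)$ and $\sigma(M)$, and $|\cdot|$ is the cardinality of a set. We write $r(M)$ for the rank, $M^*$ for the conjugate transpose, and $\mu_M$ for the minimal polynomial. The defectivity $d(M)$ is $n$ minus the sum of the geometric multiplicities of the eigenvalues. The nilpotent Jordan block of order $n$ is $J_n$, the coordinate vectors are $e_j$, and ${\bf i}$ is the imaginary unit.

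The following estimate contains those of Farrell and Xu.

\begin{theorem}\cite[Theorem 2.4]{WW}
If $A,B\in\mathbb{C}^{n\times n}$ and $C=A+B$, then
\begin{equation}\label{ww}
|\Lambda(C)|\leq(r(B)+1)|\Lambda(A)|+d(A)-d(C)-|\Lambda(A)\backslash\Lambda(C)|.
\end{equation}
\end{theorem}

Its counterpart for singular values has no defectivity term.

\begin{theorem}\cite[Corollary 2.6]{WW}
Under the same assumptions,
\begin{equation}\label{wwsv}
|\sigma(C)|\leq(2r(B)+1)|\sigma(A)|-|\sigma(A)\backslash\sigma(C)|.
\end{equation}
\end{theorem}

Wang and Wu point out that $d(A)$ is hard to evaluate, and they look for bounds that avoid it \cite[Remark 2.3]{WW}. In view of \eqref{wwsv}, it is natural to ask whether counts of singular values can take its place. One count is not enough: $J_n$ has one eigenvalue and two singular values, yet $J_n+e_ne_1^T$ has $n$ distinct eigenvalues. However, one can also examine the shifted matrices $A-zI$, as is done in the computation of pseudospectra. The singular values of all these matrices were studied by Fortier Bourque and Ransford \cite{FR}, and Armentia, Gracia and Velasco \cite{AGV} showed that they determine the Jordan form of $A$. Our question concerns much less information. The shifts form a fixed finite set, only the number of distinct singular values is used, and the order of $A$ is unrestricted.

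The answer depends on the position of the shifts. We identify $z\in\mathbb{C}$ with the point $(z,\bar z)\in\mathbb{C}^2$, so that lines and circles in the complex plane lie on algebraic curves of degree one and two, respectively.

\begin{definition}
For a nonempty finite set $Z\subset\mathbb{C}$, put
$$
s_Z(A)=\max_{z\in Z}|\sigma(A-zI)|,\qquad
\gamma(Z)=\max_{\Gamma}\frac{|Z\cap\Gamma|}{\deg\Gamma},
$$
where $\Gamma$ runs over the irreducible algebraic curves in $\mathbb{C}^2$.
\end{definition}

In this paper, we determine for every $Z$, up to an absolute factor in $s$, when the assumption $s_Z(A)\leq s$ can replace the defectivity. It can if $s<\gamma(Z)$ (Theorem \ref{upper}). Our principal result is that it cannot if $s\geq126\gamma(Z)$: then no function of $Z$, $s$, $r(B)$ and $|\Lambda(A)|$ bounds $|\Lambda(C)|$ (Theorem \ref{lower}). For collinear shifts we locate the threshold to within one shift (Theorem \ref{line}). It follows that the number of shifts needed grows linearly with $s$ on a line, but quadratically on a square grid. We are not aware of earlier results on this question.

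The key to the lower bound is a rank-one bordering step. It roughly doubles the number of distinct singular values at each shift, while it produces all pairwise products of the entries of a resolvent. Repeating it gives enough freedom to adjust the singular values at the different shifts independently.

\section{The main results}
\setcounter{equation}{0}

In this section, we first establish the upper bound, and then construct matrices showing that its hypothesis cannot be weakened by more than a constant factor. Throughout, $Z\subset\mathbb{C}$ is finite and nonempty, and $C=A+B$.

\begin{definition}
The interpolation degree $b(Z)$ is the least integer $b\geq0$ such that every complex function on $Z$ is given by a polynomial in $z,\bar z$ of total degree at most $b$.
\end{definition}

We need two preliminary lemmas. The first is standard; see \cite{RW} for the role of the minimal polynomial in rank-one updates.

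\begin{lemma}\label{minpoly}
Let $A\in\mathbb{C}^{n\times n}$.

{\rm(i)} For every $B$, we have $|\Lambda(C)\backslash\Lambda(A)|\leq r(B)\deg\mu_A$.

{\rm(ii)} Equality holds for some rank-one matrices $B$ of arbitrarily small norm.
\end{lemma}

\begin{proof}
The sum of the ranges of $A^jB$, $0\leq j<\deg\mu_A$, has dimension at most $r(B)\deg\mu_A$. It is invariant under $A$ and $C$, and these two matrices induce the same map on the quotient space. This gives (i).

For (ii), recall that $A$ is similar to a block diagonal matrix in which one block is the companion matrix of $\mu_A$. Changing one entry turns the characteristic polynomial of this block into $\mu_A-\delta$. For small $\delta\neq0$, its roots are simple and lie outside $\Lambda(A)$.
\end{proof}

The second lemma follows from a classical argument, in which one interpolates on the components of a curve one at a time.

\begin{lemma}\label{geometry}
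With $\gamma=\gamma(Z)$, we have $|Z|\leq\gamma(2\gamma-1)$ and $b(Z)\leq3\gamma-3$.
\end{lemma}

\begin{proof}
Let $g$ be a nonzero polynomial of least degree $k$ that vanishes on $Z$. Write $g=g_1\cdots g_l$ with $g_j$ irreducible of degree $k_j$, and let $\Gamma_j$ be the curve $g_j=0$. The minimality of $k$ and the definition of $\gamma$ give
$$
k(k+1)/2\leq|Z|\leq\sum_j|Z\cap\Gamma_j|\leq\gamma k.
$$
Hence $k\leq2\gamma-1$, and the first inequality follows.

Next, let $Y$ be a finite subset of an irreducible curve of degree $a$. We claim that polynomials of degree at most $c$, where $c\geq0$, interpolate all data on $Y$ provided that
\begin{equation}\label{rr}
ca-|Y|>a(a-3).
\end{equation}
Let $\mathcal I$ be the ideal sheaf of $Y$ on the projective closure of the curve. By Serre duality \cite[Section III.7]{Hart}, the space $H^1(\mathcal I(c))$ is dual to ${\rm Hom}(\mathcal I(c),\mathcal O(a-3))$. A nonzero map between these torsion-free sheaves of rank one is injective and has a cokernel of finite length. Comparing Euler characteristics would then give $ca-|Y|\leq a(a-3)$. Thus $H^1(\mathcal I(c))=0$, and the sections of $\mathcal O(c)$ take arbitrary values on $Y$. On a plane curve these sections are restrictions of forms of degree $c$, which proves the claim.

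Put $Z_j=(Z\cap\Gamma_j)\backslash(\Gamma_1\cup\cdots\cup\Gamma_{j-1})$. Since $|Z_j|\leq\gamma k_j$, condition \eqref{rr} holds for $Z_j$ with $c_j=\lfloor\gamma\rfloor+k_j-2$. Consider
$$
\sum_{j=1}^l g_1\cdots g_{j-1}h_j,\qquad \deg h_j\leq c_j.
$$
On $Z_j$, the terms after the $j$th vanish, and $g_1\cdots g_{j-1}$ has no zero. We can therefore choose $h_1,\ldots,h_l$ in turn to match any data on $Z$. The degree of the sum is at most $k+\gamma-2\leq3\gamma-3$.
\end{proof}

Our first main theorem gives a condition under which the defectivity can be removed.

\begin{theorem}\label{upper}
Let $s$ be a positive integer with $s<\gamma=\gamma(Z)$. If $s_Z(A)\leq s$, then
\begin{equation}\label{degbound}
|\Lambda(A)|\leq\deg\mu_A\leq2\left\lfloor\frac{s(\gamma-1)}{\gamma-s}\right\rfloor,
\end{equation}
and for every $B$,
\begin{equation}\label{newbound}
|\Lambda(C)|\leq2\left\lfloor\frac{s(\gamma-1)}{\gamma-s}\right\rfloor r(B)+|\Lambda(A)|-|\Lambda(A)\backslash\Lambda(C)|.
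\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{minpoly}, it suffices to bound $\deg\mu_A$. Choose a curve $\Gamma$ that attains $\gamma$, and let $(z,w)$ be the coordinates in $\mathbb{C}^2$. As $\gamma>1$, the curve contains at least two points of $Z$, so neither $z$ nor $w$ is constant on it. Set
$$
L=(A-zI)(A^*-wI),\qquad H=L-zwI=AA^*-wA-zA^*.
$$
The minimal polynomials of $L$ and $H$ over the function field of $\Gamma$ have the same degree, say $\ell$.

We first estimate $\ell$. Regard $I,H,\ldots,H^{\ell-1}$ as the columns of an $n^2\times\ell$ matrix. Some minor $\Delta(z,w)$ of order $\ell$ does not vanish identically on $\Gamma$, and $\deg\Delta\leq\ell(\ell-1)/2$. At a point of $Z$, the matrix $H$ is Hermitian with at most $s$ distinct eigenvalues. So there is a monic polynomial $g$ of degree $s$ such that $g(H)$ vanishes at that point. Replacing each column $H^{as+c}$, $0\leq c<s$, by $g(H)^aH^c$ does not change $\Delta$. Hence $\Delta$ vanishes at the point to order at least
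$$
\sum_{j=0}^{\ell-1}\lfloor j/s\rfloor\geq\frac{\ell(\ell-s)}{2s}.
$$
B\'ezout's theorem yields
$$
|Z\cap\Gamma|\,\frac{\ell(\ell-s)}{2s}\leq\deg\Gamma\cdot\frac{\ell(\ell-1)}{2},
$$
that is, $\ell\leq s(\gamma-1)/(\gamma-s)$.

It remains to show that $\deg\mu_A\leq2\ell$. View $z$ and $w$ as meromorphic functions on the compact Riemann surface of $\Gamma$, and let $k_z,k_w>0$ be their degrees. Let $c$ be the constant coefficient of the minimal polynomial of $L$. It is a nonzero meromorphic function, because $\det L$ is nonzero.

At a point of the surface, take a local parameter $\xi$, and let $\alpha,\beta\geq0$ be the pole orders of $z,w$. The matrix $\widetilde L=\xi^{\alpha+\beta}L$ is holomorphic there. Its minimal polynomial is a monic factor of its characteristic polynomial, and so has holomorphic coefficients by Gauss's lemma. The constant coefficient is $\widetilde c=\xi^{\ell(\alpha+\beta)}c$. Thus both $\widetilde c$ and $\widetilde c\,\widetilde L^{-1}$ are holomorphic at the point. Since $c$ has as many zeros as poles, the nonnegative orders of $\widetilde c$ at all points add up to $\ell(k_z+k_w)$.

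At a point with $\alpha=0$, the matrix
$$
\widetilde c\,(A-zI)^{-1}=\xi^\beta(A^*-wI)\cdot\widetilde c\,\widetilde L^{-1}
$$
is holomorphic. The pole order of $(A-zI)^{-1}$ equals the order of vanishing of $\mu_A(z)$, so $\widetilde c$ vanishes to at least this order. Summing over the zeros of $\mu_A(z)$ gives
$$
k_z\deg\mu_A\leq\ell(k_z+k_w).
$$
The same argument for $(A^*-wI)^{-1}$ gives $k_w\deg\mu_A\leq\ell(k_z+k_w)$. Adding the two inequalities completes the proof.
\end{proof}

\begin{remark}
The bound \eqref{newbound} is not meant to compete with those of \cite{Bar,MP} when the Jordan form of $A$ is known. Its hypothesis involves only finitely many Hermitian eigenproblems. After the last term is dropped, it also requires no information on $C$.
\end{remark}

\begin{example}
Equality can hold in \eqref{newbound} for all $s$ and all ranks $r\geq1$. Let $Z$ consist of $q>s^2$ real points. Then $\gamma(Z)=q$, and the integer part in \eqref{newbound} equals $s$. Let $A$ be the direct sum of $r+1$ copies of
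$$
{\rm diag}({\bf i},-{\bf i},2{\bf i},-2{\bf i},\ldots,s{\bf i},-s{\bf i}),
$$
so that $s_Z(A)=s$. Apply the update in the proof of Lemma \ref{minpoly}{\rm(ii)} to $r$ of the copies, with different small values of $\delta$. Then $r(B)=r$, no eigenvalue is lost, and $|\Lambda(C)|=2sr+2s$.
\end{example}

We now turn to the lower bound. Until the end of Lemma \ref{separate}, assume that $0\notin Z$. For a nilpotent matrix $X\in\mathbb{C}^{n\times n}$ and $z\in Z$, let $p_X(z,t)$ be the minimal polynomial, in the variable $t$, of the positive definite matrix
$$
L_X(z)=(X-zI)(X-zI)^*.
$$
Its degree is $|\sigma(X-zI)|$. Define
$$
N_X(z,t)=p_X(z,t)\big(tI-L_X(z)\big)^{-1},\qquad
f_X=(t-|z|^2)p_X-t\tr N_X.
$$
Both are polynomials in $t$. Let $\mathcal N(X)$ be the complex linear span of the entries of $N_X$, regarded as functions of $(z,t)\in Z\times\mathbb{C}$.

Fix $z\in Z$. Let $0<\theta_1<\cdots<\theta_k$ be the distinct eigenvalues of $L_X(z)$, with spectral projectors $\Pi_1,\ldots,\Pi_k$. Then
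$$
N_X=\sum_{j=1}^k\frac{p_X}{t-\theta_j}\Pi_j,\qquad
\frac{f_X}{tp_X}=1-\frac{|z|^2}{t}-\sum_{j=1}^k\frac{\tr\Pi_j}{t-\theta_j}.
$$
The projectors are linearly independent. Moreover, the last function has a zero between any two consecutive poles, and one more to the right of $\theta_k$. This proves two facts.

(F1) Every polynomial in $t$ of degree less than $k$ is the value at the given $z$ of an element of $\mathcal N(X)$.

(F2) The polynomial $f_X(z,\cdot)$ is monic of degree $k+1$. Its roots are positive, simple, and different from the $\theta_j$.

Our matrices will be of the form
\begin{equation}\label{border}
A=\left[\begin{array}{cc}X\otimes I_\nu&U\\0&J\end{array}\right],\qquad J\in\mathbb{C}^{m\times m}\ \mbox{nilpotent}.
\end{equation}
Such a matrix is nilpotent, and
\begin{equation}\label{gram}
L_A(z)=\left[\begin{array}{cc}L_X(z)\otimes I_\nu&0\\0&0\end{array}\right]+VV^*,\qquad
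V=\left[\begin{array}{c}U\\J-zI\end{array}\right].
\end{equation}
The determinant formula for a low-rank update gives
\begin{equation}\label{det}
\det\big(tI-L_A(z)\big)=\det\big(tI-L_X(z)\big)^\nu\,p_X^{-m}\,\det\mathcal P(z,t),
\end{equation}
where
\begin{equation}\label{secular}
\mathcal P=tp_XI_m-p_X(J-zI)^*(J-zI)-tU^*(N_X\otimes I_\nu)U.
\end{equation}

The next lemma describes the bordering step.

\begin{lemma}\label{double}
Let $X'$ be the matrix \eqref{border} with $\nu=n+1$, $m=1$, $J=0$ and $U=\sum_{j=1}^ne_j\otimes e_j$. Then
$$
|\sigma(X'-zI)|=2|\sigma(X-zI)|+1,\qquad z\in Z,
$$
and $tg_1g_2\in\mathcal N(X')$ for all $g_1,g_2\in\mathcal N(X)$.
\end{lemma}

\begin{proof}
Here $U^*(N_X\otimes I)U=\tr N_X$, so $\mathcal P=f_X$. Since $\nu\geq2$, it follows from \eqref{det} and (F2) that $p_{X'}=p_Xf_X$. This is the first assertion.

Put $D={\rm diag}\big((N_X/p_X)\otimes I,\,1/t\big)$. Then $1-V^*DV=f_X/(tp_X)$, and the Sherman--Morrison formula applied to \eqref{gram} gives
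$$
N_{X'}=p_Xf_XD+tp_X^2DVV^*D.
$$
For $i,j,k,l\leq n$, the entry in row $(i,j)$ and column $(k,l)$ is
$$
\delta_{jl}f_X(N_X)_{ik}+t(N_X)_{ij}(N_X)_{lk}.
$$
The entry in row $(i,n+1)$ and column $(k,n+1)$ is $f_X(N_X)_{ik}$. Hence every product $t(N_X)_{ij}(N_X)_{lk}$ belongs to $\mathcal N(X')$, and the second assertion follows by linearity.
\end{proof}

Iterating this step separates the shifts from one another. For $\zeta\in Z$, let $\chi_\zeta$ be the function on $Z$ that equals $1$ at $\zeta$ and $0$ elsewhere.

\begin{lemma}\label{separate}
Let $\kappa\geq b(Z)+2$ be a power of two. There is a nilpotent matrix $X$ such that $|\sigma(X-zI)|=6\kappa-1$ for all $z\in Z$. Moreover, for $\zeta\in Z$ and $0\leq l\leq3\kappa$, there are Hermitian matrices $F_{\zeta,l}$ with
\begin{equation}\label{dual}
\tr\big(F_{\zeta,l}N_X(z,t)\big)=\chi_\zeta(z)\,t^{\kappa+l},\qquad z\in Z.
\end{equation}
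\end{lemma}

\begin{proof}
Put $X_0=J_2$ and $X_{j+1}=X_j'$. The matrix $X_0-zI$ has two distinct singular values, and
$$
N_{X_0}=\left[\begin{array}{cc}t-|z|^2&-\bar z\\-z&t-|z|^2-1\end{array}\right].
$$
Thus $\mathcal N(X_0)$ contains $1$, $z$, $\bar z$ and $t-|z|^2$. By Lemma \ref{double} and induction, we have $|\sigma(X_j-zI)|=3\cdot2^j-1$, and $\mathcal N(X_j)$ contains
$$
t^{2^j-1}g(z,\bar z,t-|z|^2)
$$
for every polynomial $g$ of total degree at most $2^j$.

Write $\kappa=2^k$. The function $\chi_\zeta$ is given by a polynomial in $z,\bar z$ of degree at most $\kappa-2$, and $|z|^2$ is constant on its support. Therefore
$$
\chi_\zeta t^{\kappa-1},\quad\chi_\zeta t^{\kappa},\quad\chi_\zeta t^{\kappa+1}\ \in\ \mathcal N(X_k).
$$
By (F1), for each $0\leq i\leq3\kappa-2$ some element of $\mathcal N(X_k)$ equals $t^i$ at $z=\zeta$. Take $X=X_{k+1}$. One more application of Lemma \ref{double} shows that $\chi_\zeta t^{\kappa+l}\in\mathcal N(X)$ for $0\leq l\leq3\kappa$.

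This gives matrices $F_{\zeta,l}$ satisfying \eqref{dual}. For real $t$, the matrix $N_X$ is Hermitian and the right-hand side of \eqref{dual} is real. So each $F_{\zeta,l}$ may be replaced by its Hermitian part.
\end{proof}

We will use this freedom to keep the roots of $\det\mathcal P$ few in number, however large $m$ is.

\begin{lemma}\label{cluster}
Let $f,\omega,p$ be real polynomials. Assume that $f$ is monic of degree $2h$ with distinct real roots, that $\omega$ vanishes at none of them, and that $\deg\omega<h$ and $\deg p<2h$. For each $m\geq2$ there is $\eta>0$ with the following property. If $0<\varepsilon<\eta$ and $R\in\mathbb{C}^{m\times m}$ is Hermitian with $\|R\|<\eta$, then there is a polynomial $K(t)=\sum_{l=0}^hK_lt^l$, with Hermitian coefficients of norm at most $1/\eta$, such that
\begin{equation}\label{clusterdet}
\det\big(f(t)I_m+\varepsilon\omega(t)K(t)+\varepsilon p(t)R\big)
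\end{equation}
has at most $5h$ distinct roots.
\end{lemma}

\begin{proof}
We start with two Hermitian matrices that have few eigenvalues and a trivial common commutant, in the spirit of \cite{Davis}. Let $S_1$ interchange $e_1$ with $e_2$, $e_3$ with $e_4$, and so on. Let $S_2$ annihilate $e_1$ and interchange $e_2$ with $e_3$, $e_4$ with $e_5$, and so on. In each case $e_m$ is fixed if it is left unpaired. Then $|\Lambda(S_1)|=2$ and $|\Lambda(S_2)|\leq3$. A matrix that commutes with both preserves $\ker S_2={\rm span}\{e_1\}$. Since $e_2=S_1e_1$, $e_3=S_2e_2,\ldots$, it must be scalar.

Let $t_1,\ldots,t_{2h}$ be the roots of $f$, and put
$$
K^0(t)=S_1\prod_{j>h}(t-t_j)+S_2\prod_{j\leq h}(t-t_j).
$$
Thus $K^0(t_j)$ is a nonzero real multiple of $S_1$ for $j\leq h$, and of $S_2$ for $j>h$. There are at most $5h$ pairs $(j,E)$ in which $E$ is an eigenspace of $K^0(t_j)$.

For real $\varepsilon$ and $\tau$, consider the Hermitian matrix
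$$
W_j(\varepsilon,R,K,\tau)=\varepsilon^{-1}f(t)I+\omega(t)K(t)+p(t)R,\qquad t=t_j+\varepsilon\tau.
$$
As $f(t_j)=0$, this is a polynomial in its arguments, and
$$
W_j(0,0,K,\tau)=f'(t_j)\tau I+\omega(t_j)K(t_j).
$$
For each pair $(j,E)$ there is a real number $\tau^0_{j,E}$ such that $W_j(0,0,K^0,\tau^0_{j,E})$ has kernel $E$. For fixed $j$, these numbers are distinct.

Introduce one real unknown $\tau_{j,E}$ for each pair. Partition $W_j(\varepsilon,R,K,\tau_{j,E})$ according to $E\oplus E^\perp$, and form the Schur complement
$$
\Sigma_{j,E}=W^{11}-W^{12}(W^{22})^{-1}W^{21}.
$$
It is a Hermitian operator on $E$. It depends smoothly on the variables near the base point $\varepsilon=0$, $R=0$, $K=K^0$, $\tau_{j,E}=\tau^0_{j,E}$, where $W^{11}$, $W^{12}$ and $W^{21}$ vanish. We want to solve all the equations $\Sigma_{j,E}=0$ for $K$ and the $\tau_{j,E}$. At the base point, the derivative with respect to these unknowns is the real linear map
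\begin{equation}\label{derivative}
(\dot K,\dot\tau)\longmapsto\Big(f'(t_j)\dot\tau_{j,E}\Pi_E+\omega(t_j)\Pi_E\dot K(t_j)\Pi_E\Big)_{j,E},
\end{equation}
where $\Pi_E$ is the orthogonal projector onto $E$.

We claim that this map is onto. Suppose that a family of Hermitian operators $D_{j,E}$ on the spaces $E$ is orthogonal to its range in the trace inner product. Put $D_j=\bigoplus_ED_{j,E}$. Varying $\dot\tau$ gives $\tr D_j=0$, and varying $\dot K$ gives
\begin{equation}\label{vandermonde}
\sum_{j=1}^{2h}\omega(t_j)t_j^lD_j=0,\qquad 0\leq l\leq h.
\end{equation}
By construction, $D_j$ commutes with $S_1$ for $j\leq h$, and with $S_2$ for $j>h$. Take the commutator of \eqref{vandermonde} with $S_1$. Only the $h$ terms with $j>h$ remain, and the invertibility of a Vandermonde matrix shows that each of these commutators is zero. Likewise, every $D_j$ commutes with $S_2$. Hence $D_j$ is scalar, and so it is zero. This proves the claim.

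By the implicit function theorem, the equations have a solution for all small $(\varepsilon,R)$, and this solution tends to $(K^0,\tau^0)$ as $(\varepsilon,R)\to(0,0)$. In particular, $K$ stays bounded. If also $\varepsilon>0$, the numbers $t_j+\varepsilon\tau_{j,E}$ are distinct. At each of them, the matrix in \eqref{clusterdet} equals $\varepsilon W_j$ and has nullity $\dim E$. Thus each is a root of \eqref{clusterdet} of multiplicity at least $\dim E$. These dimensions add up to $2hm$, which is the degree of the determinant, so there are no other roots.
\end{proof}

We can now prove the second main theorem, which shows how far Theorem \ref{upper} can be extended.

\begin{theorem}\label{lower}
For every nonempty finite set $Z\subset\mathbb{C}$ and every $m\geq2$, there is a square matrix $A$ such that $|\Lambda(A)|=1$, $\deg\mu_A\geq m$, and
\begin{equation}\label{few}
s_Z(A)\leq42\,b(Z)+41<126\,\gamma(Z).
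\end{equation}
Moreover, $|\Lambda(A+B)|\geq m$ for some rank-one matrices $B$ of arbitrarily small norm. Consequently, if $s\geq126\gamma(Z)$, then no function of $Z$, $s$, $r(B)$ and $|\Lambda(A)|$ bounds $|\Lambda(C)|$ for all $A$ with $s_Z(A)\leq s$.
\end{theorem}

\begin{proof}
Translating $Z$ changes neither $b(Z)$ nor $\gamma(Z)$, and can be undone by shifting $A$. So assume that $0\notin Z$. Let $\kappa$ be the least power of two with $\kappa\geq b(Z)+2$. Then $\kappa\leq2b(Z)+2$. Take $X$ and $F_{\zeta,l}$ from Lemma \ref{separate}, and let $n$ be the order of $X$.

For small $\varepsilon>0$, put $J=\varepsilon^2J_m$. Then
$$
(J-zI)^*(J-zI)=|z|^2I-\varepsilon R_z,\qquad
R_z=\varepsilon(\bar zJ_m+zJ_m^*)-\varepsilon^3J_m^*J_m.
$$
The matrix $R_z$ is Hermitian and tends to zero with $\varepsilon$. For each $z\in Z$, apply Lemma \ref{cluster} with
$$
h=3\kappa,\qquad f=f_X(z,\cdot),\qquad p=p_X(z,\cdot),\qquad\omega=t^{\kappa+1},\qquad R=R_z.
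$$
Its hypotheses hold by (F2). We obtain polynomials $K_z(t)=\sum_{l=0}^{3\kappa}K_{z,l}t^l$ whose coefficients stay bounded as $\varepsilon\to0$. Hence we may fix $\varepsilon$ so small that the Hermitian matrix
$$
G=I_{nm}-\varepsilon\sum_{\zeta\in Z}\sum_{l=0}^{3\kappa}F_{\zeta,l}^T\otimes K_{\zeta,l}
$$
is positive definite.

We recover $U$ from $G$ by the factorization used in \cite{Choi}. Write $G^{1/2}=[U_1,\ldots,U_n]$ with $U_i\in\mathbb{C}^{nm\times m}$, and stack these blocks vertically to form $U$. With $\nu=nm$, every $Y\in\mathbb{C}^{n\times n}$ satisfies
$$
U^*(Y\otimes I_\nu)U=\sum_{i,j}Y_{ij}U_i^*U_j=(\tr Y)I_m-\varepsilon\sum_{\zeta,l}\tr(F_{\zeta,l}Y)K_{\zeta,l}.
$$
By \eqref{dual}, the last sum equals $t^\kappa K_z(t)$ when $Y=N_X(z,t)$. Define $A$ by \eqref{border}. Then \eqref{secular} becomes
$$
\mathcal P(z,t)=f_X(z,t)I_m+\varepsilon t^{\kappa+1}K_z(t)+\varepsilon p_X(z,t)R_z,
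$$
and its determinant has at most $15\kappa$ distinct roots. By \eqref{det}, every other eigenvalue of $L_A(z)$ is a root of $p_X(z,\cdot)$. Therefore
$$
|\sigma(A-zI)|\leq15\kappa+(6\kappa-1)\leq42b(Z)+41,\qquad z\in Z.
$$
The second inequality in \eqref{few} follows from Lemma \ref{geometry}.

Finally, $A$ is nilpotent, and $A^{m-1}\neq0$ because $J^{m-1}\neq0$. So $\deg\mu_A\geq m$, and Lemma \ref{minpoly}(ii) provides $B$.
\end{proof}

\begin{remark}
It is essential that $Z$ is fixed before $A$. Indeed, let $k=\deg\mu_A$ and $H=AA^*-wA-zA^*$. In a maximal minor formed from $I,H,\ldots,H^{k-1}$, the coefficient of $w^{k(k-1)/2}$ is, up to sign, the corresponding minor formed from $I,A,\ldots,A^{k-1}$. One of the former minors is thus a nonzero polynomial. Setting $w=\bar z$, we see that for a given $A$,
$$
\deg\mu_A\leq|\sigma(A-zI)|\qquad\mbox{for almost every }z\in\mathbb{C}.
$$
Nonnormality is essential as well. If $A$ is normal, $|Z|\geq2$ and $s_Z(A)\leq s$, then $\Lambda(A)$ lies in the intersection of two families of $s$ circles with different centers. In this case $\deg\mu_A\leq2s^2$.
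\end{remark}

\begin{example}\label{grid}
Consider the square grid $Z=\{j+k{\bf i}:1\leq j,k\leq a\}$. It lies on $a$ horizontal lines, each containing $a$ of its points. Any other irreducible curve $\Gamma$ meets these lines in at most $a\deg\Gamma$ points. Hence $\gamma(Z)=a$. Products of Lagrange polynomials in the real and imaginary parts give $b(Z)\leq2a-2$.

Thus the assumption $s_Z(A)\leq s$ gives the bound \eqref{newbound} for $s<a$, and gives no bound for $s\geq84a$. For instance, with $s=84000$, the million shifts of a $1000\times1000$ grid give no bound, whereas any $84001$ collinear shifts do.
\end{example}

We have not tried to optimize the constant in \eqref{few}. For collinear shifts, however, a different construction removes it altogether. It rests on two known results.

(R1) Let $g(u,x,y)$ be a real homogeneous polynomial of degree $n$ with $g(1,0,0)=1$. If all roots of $g(\cdot,x,y)$ are real for all real $x,y$, then $g=\det(uI+xG_1+yG_0)$ for some real symmetric matrices $G_0,G_1$ of order $n$ \cite{HV,LPR}.

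(R2) If $G_0,G_1$ are Hermitian and $x^2I-xG_1-G_0$ is positive definite for all real $x$, then this polynomial equals $(A-xI)(A^*-xI)$ for some $A$ with spectrum in the open upper half-plane \cite[Chapter 12]{GLR}.

\begin{lemma}\label{realize}
Let $F(x,t)$ be a real polynomial such that $F(x,u+x^2)$ has total degree $n$ and is monic of degree $n$ in $u$. Assume that all roots of $F(x,\cdot)$ are real and positive for every real $x$. Then
$$
F(x,t)=\det\big(tI-(A-xI)(A^*-xI)\big)
$$
for some $A\in\mathbb{C}^{n\times n}$ with spectrum in the open upper half-plane.
\end{lemma}

\begin{proof}
Homogenize $F(x,u+x^2)$ with a variable $y$. The roots in $u$ are real when $y\neq0$, and by continuity also when $y=0$. By (R1),
$$
F(x,t)=\det\big(tI-(x^2I-xG_1-G_0)\big).
$$
The positivity of the roots allows us to apply (R2).
\end{proof}

A set of $q$ collinear points has $\gamma(Z)=q$, so Theorem \ref{upper} applies when $q\geq s+1$. The third main theorem treats the remaining values of $q$.

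\begin{theorem}\label{line}
Let $Z$ consist of $q$ collinear points, and let $s\geq1$ and $m\geq2$ be integers.

{\rm(i)} If $q\leq s$, there are $A$ and $B$ with $s_Z(A)=s$, $r(B)=1$, $|\Lambda(A)|\geq m$ and $|\Lambda(C)\backslash\Lambda(A)|\geq m$.

{\rm(ii)} If $q\leq s-1$, there is a matrix $A$ with $s_Z(A)=s$ that is similar to a single Jordan block of order $n=2ms$. For a suitable $B$ of rank one, $|\Lambda(C)|=n$ and equality holds in \eqref{ww}.
\end{theorem}

\begin{proof}
After a rotation and a translation, we may assume that $Z\subset\mathbb{R}$. Put $A_0={\bf i}I+J_s$ and
$$
L(x)=(A_0-xI)(A_0^*-xI),\quad P(x,t)=\det(tI-L(x)),\quad Q(x)=\prod_{\zeta\in Z}(x-\zeta).
$$
Then $P(x,u+x^2)$ has total degree $s$ and is monic of degree $s$ in $u$. Also, $P(x,0)=(-1)^s(x^2+1)^s$.

For real $x$, the matrix $L(x)$ is positive definite and tridiagonal, with nonzero superdiagonal entries $-{\bf i}-x$. So its eigenvalues $t_1(x)<\cdots<t_s(x)$ are positive and simple. As $|x|\to\infty$,
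$$
L(x)/x^2\to I,\qquad (L(x)-x^2I)/x\to-(J_s+J_s^T),
$$
and the last matrix also has simple eigenvalues. Write $\rho=1+|x|$. By continuity and these limits, there is $\delta>0$, independent of $x$, such that the intervals
$$
I_j(x)=[t_j(x)-\delta\rho,\ t_j(x)+\delta\rho],\qquad 1\leq j\leq s,
$$
are disjoint and contained in $[\delta,\rho^2/\delta]$. At the two endpoints of each interval, $P(x,\cdot)$ has opposite signs and modulus at least $(\delta\rho)^s$.

(i) Since $q\leq s$, every sufficiently small $c>0$ satisfies $c|Q(x)|<(\delta\rho)^s$ for all real $x$. Then $P+cQ$ has a root in each $I_j(x)$. Lemma \ref{realize} gives a corresponding matrix $A_c$ of order $s$. For $x\in Z$, the singular values of $A_c-xI$ are the numbers $\sqrt{t_j(x)}$, whatever the value of $c$.

An eigenvalue $\lambda$ of $A_c$ satisfies $P(\lambda,0)+cQ(\lambda)=0$. It is not real, so $Q(\lambda)\neq0$, and $\lambda$ determines $c$. The direct sum $A$ of $m$ such matrices with different $c$ therefore has $s_Z(A)=s$ and $|\Lambda(A)|\geq m$. Lemma \ref{minpoly}(ii) provides $B$.

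(ii) Since $q\leq s-1$, there is $c>0$ such that $c|Q(x)|\sqrt t\leq(\delta\rho)^s$ for all real $x$ and all $t$ in the intervals $I_j(x)$. Let $T_{2m}$ be the Chebyshev polynomial of the first kind, fix $0<\varepsilon<\delta^{m-1}$, and set
\begin{equation}\label{cheb}
F=2^{1-2m}(c^2Q^2t)^m\left[T_{2m}\Big(\frac{P}{cQ\sqrt t}\Big)+\varepsilon t^{1-m}\right].
\end{equation}
As $T_{2m}$ is even with leading coefficient $2^{2m-1}$, this is a real polynomial of the form
\begin{equation}\label{expand}
F=P^{2m}+\sum_{j=1}^ma_jP^{2m-2j}(Q^2t)^j+a_0tQ^{2m},\qquad a_0\neq0.
\end{equation}
After the substitution $t=u+x^2$, it has total degree $n=2ms$ and is monic of degree $n$ in $u$.

We check its roots for real $x$. If $x\in Z$, then $F=P^{2m}$, which has exactly $s$ distinct roots, all positive. Otherwise, as $t$ crosses $I_j(x)$, the quotient $P/(cQ\sqrt t)$ passes continuously across the whole of $[-1,1]$. Hence there are $2m+1$ successive points of $I_j(x)$ at which the Chebyshev term in \eqref{cheb} is alternately $1$ and $-1$. Since $0<\varepsilon t^{1-m}<1$, the polynomial $F(x,\cdot)$ has at least $2m$ roots in each of the $s$ intervals. This accounts for all its roots. Lemma \ref{realize} now gives a matrix $A$ of order $n$ with $s_Z(A)=s$.

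By \eqref{expand}, we have $F(x,0)=(x^2+1)^n$, and so $\Lambda(A)=\{{\bf i}\}$. Moreover, $t$ divides $P({\bf i},t)$ and $m\geq2$, so that
$$
F({\bf i},t)=a_0Q({\bf i})^{2m}\,t+O(t^2),\qquad Q({\bf i})\neq0.
$$
Thus zero is a simple eigenvalue of $(A-{\bf i}I)(A^*-{\bf i}I)$. It follows that $r(A-{\bf i}I)=n-1$, so $A$ has a single Jordan block. The update from Lemma \ref{minpoly}(ii) gives $n$ distinct eigenvalues, none equal to ${\bf i}$. The right-hand side of \eqref{ww} is then $2+(n-1)-0-1=n$.
\end{proof}

\begin{remark}
Part {\rm(i)} shows that no bound on $\deg\mu_A$ holds in general when $s=\gamma(Z)$, so the strict inequality in Theorem \ref{upper} is needed. Part {\rm(ii)} shows that with $s-1$ collinear shifts, the term $d(A)$ in \eqref{ww} cannot even be replaced by $\alpha\,d(A)+\beta$, where $\alpha<1$ and $\beta$ may depend on $Z$, $s$, $r(B)$ and $|\Lambda(A)|$. We leave open whether exactly $s$ collinear shifts give a bound that is allowed to depend on $|\Lambda(A)|$.
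\end{remark}

\begin{example}
For $q=s=2$, the behavior in part {\rm(i)} can be seen explicitly. Let $Z=\{-1,1\}$ and
$$
A_\lambda=\left[\begin{array}{cc}\lambda&\sqrt{4-2|\lambda|^2}\\0&-\lambda\end{array}\right],\qquad|\lambda^2-1|=1.
$$
The matrices $A_\lambda\pm I$ have squared Frobenius norm $6$ and determinant of modulus $1$. Their singular values are therefore $\sqrt2+1$ and $\sqrt2-1$, for every admissible $\lambda$. Direct sums $A$ of these matrices have $s_Z(A)=2$ and arbitrarily many distinct eigenvalues. In contrast, if the count is also at most two at any third real shift, then \eqref{degbound} gives $|\Lambda(A)|\leq8$.
\end{example}

We conclude by expressing the results in terms of the number of shifts alone.

\begin{corollary}
Let $s\geq1$ be an integer. Call $Z$ sufficient if some function of $Z$, $s$, $r(B)$ and $|\Lambda(A)|$ bounds $|\Lambda(C)|$ for matrices of all orders with $s_Z(A)\leq s$.

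{\rm(i)} Every set of $s+1$ collinear shifts is sufficient, and no set of at most $s/42$ shifts is sufficient.

{\rm(ii)} Every set of at least $2s^2$ shifts is sufficient. For $s\geq84$, some set of $\lfloor s/84\rfloor^2$ shifts is not.
\end{corollary}

\begin{proof}
Products of linear polynomials show that $b(Z)\leq|Z|-1$. So (i) follows from Theorem \ref{upper} and \eqref{few}. If $|Z|\geq2s^2$, then $\gamma(Z)>s$ by Lemma \ref{geometry}, and Theorem \ref{upper} applies. The last assertion is Example \ref{grid} with $a=\lfloor s/84\rfloor$.
\end{proof}

\end{document}
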